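# The Effect Scale Decides Whether Predictive Biomarkers Can Be Discovered

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive biomarkers are baseline measurements that modify a treatment's effect, and their identity depends on the scale used to measure that effect. We determine on which scales they can be discovered from a randomized trial with $p$ biomarkers when the outcome regression is unrestricted. Among all continuous effect scales for a categorical outcome, only differences of means permit the discovery of weak modifiers with order $\log p$ patients. Every other scale requires exponentially many, even if the biomarker distribution is known and a single biomarker affects the outcome. We characterize the modifiers strong enough to escape this bound. On the odds ratio scale, they must change the risk difference by at least 100 percentage points. We then find the minimax sample size on every scale for independent binary biomarkers. It is of order $2^{p(1-1/r)}(\log p)^{1/r}$ for an integer $r$. For weak effects, $r$ equals one, two, three and four for the risk difference, risk ratio, odds ratio and win ratio, and it is unbounded for the probit and complementary log-log scales. Assuming that few biomarkers are predictive restores the logarithmic sample size exactly when the scale has convex level sets. Finally, for smooth regressions and arbitrarily correlated Gaussian biomarkers, one unknown linear score already forces the sample size to be at least of order $p$.

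## 1 Introduction

Precision medicine depends on knowing which patient characteristics alter the benefit of a therapy. Clinical trials now record far more candidates than they enroll patients, and each false lead prompts costly follow-up work. Investigators therefore need discovery procedures whose error guarantees do not rest on a correct model for the outcome.

Such biomarkers are commonly selected from the interaction terms of a penalized regression (Tian et al., 2014). Boileau et al. (2022) argued that discovery is a problem in its own right. Their method, uniCATE, targets the covariance between each biomarker and the conditional average treatment effect (CATE). In a randomized trial, this covariance can be estimated consistently even if the outcome regression cannot. They proposed extensions to relative effects and time-to-event outcomes as future work. The question matters because trials usually report risk ratios, odds ratios or hazard ratios.

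Boileau et al. (2023) subsequently defined importance parameters on relative scales. The guarantees for their estimators rely on learning the outcome regression, which is the step that is difficult in high dimensions. This leaves open whether another parameter or procedure could avoid that step.

Much is known about effect scales at the population level. Omitting a prognostic variable can change an odds ratio or create an apparent interaction (Gail et al., 1984; Wermuth, 1987; Greenland et al., 1999). Ding and VanderWeele (2015) compare the geometry of the no-interaction sets of three scales. Colnet et al. (2023), the closest precursor of our first theorem, single out the risk difference as the measure that separates effect from baseline both in the population and within strata. These results do not say what can be tested when every relevant covariate is recorded.

The curse of dimensionality is also well documented. Robins and Ritov (1997) explain the role of known randomization probabilities, and Shah and Peters (2020) show that conditional independence cannot be tested without assumptions. The latter obstruction disappears when the covariate distribution is known (Candès et al., 2018). The obstruction found here persists when both the randomization and the covariate distribution are known.

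We give what is, to our knowledge, the first classification of effect scales by the difficulty of discovery. There are three classes.

1. On absolute scales, discovery needs no restriction on the outcome regression.
2. On other scales with convex level sets, such as the risk ratio, it is exponentially hard in general. It becomes easy if few biomarkers are predictive.
3. On all remaining scales, such as the odds ratio, it is exponentially hard even if at most one biomarker is predictive.

Our tools are classical. The sample size bounds use Poissonization and moment matching, as developed for discrete distributions by Valiant (2011) and Wu and Yang (2016) and applied to average treatment effects by Zeng et al. (2024). Exponents of the form $1-1/r$ also arise in Rényi entropy estimation (Acharya et al., 2017). Our tests follow the idea of Mantel and Haenszel (1959). The Gaussian bound uses a second moment argument familiar from phase retrieval (Mondelli and Montanari, 2019).

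Section 2 formulates the problem and Section 3 states the general results. Section 4 evaluates them on the scales used in practice, and Section 5 discusses their scope. Proofs are in Section S1 of the Appendix.

## 2 Effect Scales and Variable Importance Parameters

We observe $n$ independent copies of $(B,A,Y)$. Here $B=(B_1,\dots,B_p)$ contains the biomarkers, $A\in\{0,1\}$ is the treatment, and $Y=Y^{(A)}$ is the outcome. The potential outcomes take values in a finite set $\mathcal Y$, which covers binary responses, ordinal scores and grouped survival times.

Let $\mathcal U$ be the set of pairs $u=(u_0,u_1)$ of strictly positive probability vectors on $\mathcal Y$. After dropping a reference category, $\mathcal U$ is an open convex subset of $\mathbb R^\kappa$, where $\kappa=2(|\mathcal Y|-1)$. For binary outcomes, $u_a$ denotes the response probability. The *outcome regression* $Q(b)\in\mathcal U$ is the pair of conditional distributions of $Y^{(0)}$ and $Y^{(1)}$ given $B=b$.

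An *effect scale* is a nonconstant continuous function $m:\mathcal U\to\mathbb R$ that is constant on $\{u_0=u_1\}$. It is *absolute* if
$$
m(u)=\varphi\Big(\sum_y h(y)\{u_1(y)-u_0(y)\}\Big)
$$
for some score $h$ and strictly monotone $\varphi$. Differences in risk, in survival probability and in restricted mean survival time are absolute.

Biomarker $j$ is *predictive* if $m(Q(b))$ depends on $b_j$. A procedure reports a set $\hat S$ of biomarkers. Its false discovery rate (FDR) is the expected proportion of $\hat S$ that is not predictive, with $0/0=0$.

For centered biomarkers, the analogue of the uniCATE parameter on the scale $m$ is
$$
\Psi_j^m=\frac{\mathbb E[m(Q(B))B_j]}{\mathbb E[B_j^2]}.
$$
When the biomarkers are independent, $\Psi^m_j$ vanishes for every nonpredictive biomarker. Our lower bounds apply to any importance parameter with this property.

Suppose for now that $B\in\{-1,1\}^p$. Each value $x$ of the remaining biomarkers $B_{-j}$ defines a *table*
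$$
z_j(x)=(z^-,z^+)\in\mathcal U^2,
$$
whose components are the values of $Q$ at $B_{-j}=x$ and $B_j=-1,+1$. Define
$$
\Delta(z)=m(z^+)-m(z^-),\qquad \mathcal V=\{z\in\mathcal U^2:\Delta(z)=0\},\qquad \mathcal C=\operatorname{conv}(\mathcal V).
$$
Biomarker $j$ is nonpredictive exactly when all its tables lie in $\mathcal V$. In that case its average table $\bar z_j=\mathbb E[z_j(B_{-j})]$ lies in $\mathcal C$.

## 3 Inference

### 3.1 Discoverable Biomarkers

**(A1)** *Randomization: $A\sim\mathrm{Bernoulli}(1/2)$, independently of $(B,Y^{(0)},Y^{(1)})$.*

**(A2)** *Known biomarker distribution: $B\in\{-1,1\}^p$ has a known distribution, and $\eta\le\mathbb P[B_j=1\mid B_{-j}]\le1-\eta$ for all $j$ and some $\eta>0$.*

Estimate the entries of $\bar z_j$ by inverse probability weighting:
$$
\hat z_j(s,a,y)=\frac2n\sum_{i=1}^n\frac{I(B_{ij}=s,\,A_i=a,\,Y_i=y)}{\mathbb P[B_j=s\mid B_{-j}=B_{i,-j}]}.
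$$
For a table $z$, let $P_z$ be the trial with $Q(b)=z^{b_j}$. In this trial, no biomarker other than $j$ affects the outcome. Distances below are in the maximum norm.

**Theorem 1.** *Assume A1 and A2, and let $m$ be any effect scale.*

*(i) Put $t=\eta^{-1}\{2\log(4\kappa p/\alpha)/n\}^{1/2}$ and $\hat S=\{j:\operatorname{dist}(\hat z_j,\mathcal C)>t\}$. For every $Q$, with probability at least $1-\alpha$, the set $\hat S$ contains only predictive biomarkers and contains every $j$ with $\operatorname{dist}(\bar z_j,\mathcal C)>2t$.*

*(ii) Let $z\in\mathcal C$ and $\delta=n^2(1-\eta)^{p-1}/2$. The distribution of the data under $P_z$ is within total variation distance $\delta$ of a mixture of trials in which $j$ is not predictive. Every procedure with FDR at most $\alpha$ for all $Q$ therefore satisfies*
$$
P_z[\hat S\ne\emptyset]\le2\alpha+\delta .
$$

*(iii) If $m$ is absolute, every table with $\Delta(z)\ne0$ is at positive distance from $\mathcal C$. If $m$ is not absolute, then $\mathcal C$ contains a neighborhood of $(u,u)$ for every $u\in\mathcal U$.*

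Apart from tables on the boundary of $\mathcal C$, a lone predictive biomarker thus needs either $O(\log p)$ patients or exponentially many. Only on absolute scales does the first case always occur. On any other scale, all sufficiently weak modifiers fall in the second case, whatever the baseline.

The theorem also limits estimation. With uniform biomarkers, $\Psi_j^m=\Delta(z)/2$ under $P_z$, whereas $\Psi_j^m=0$ in every trial of the mixture. On a scale that is not absolute, no estimator of $\Psi_j^m$ is uniformly consistent when $n=o(2^{p/2})$.

### 3.2 Minimax Sample Sizes

We next find how many patients each scale requires.

**(A3)** *Uniform biomarkers and bounded risks: $B$ is uniform on $\{-1,1\}^p$, and $Q$ takes values in a known compact convex set $K\subset\mathcal U$ with nonempty interior.*

The set $K$ may be arbitrarily small, so the results do not depend on extreme risks. We study two sample sizes.

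- *Unrestricted discovery.* Let $n^*(p,\varepsilon)$ be the least $n$ for which some test of "$B_1$ is not predictive" has level $p^{-2}$, and has power at least $1-p^{-2}$ whenever $\Delta(z_1(x))\ge\varepsilon$ for all $x$. Applying such a test to every biomarker, in both directions, gives familywise error at most $2/p$.
- *Sparse discovery.* Fix $k\ge1$. Suppose at most $k$ biomarkers are predictive and each has $\max_x|\Delta(z_j(x))|\ge\varepsilon$. Let $n_k^*(p,\varepsilon)$ be the least $n$ for which some procedure recovers the predictive set with probability at least $1-p^{-2}$ for all such $Q$. Prognostic effects remain unrestricted.

Let $r(\varepsilon)$ be the least degree of a polynomial that is at most $0$ on $\mathcal V\cap K^2$ and at least $1$ on $\{z\in K^2:\Delta(z)\ge\varepsilon\}$. These sets are compact and disjoint, so $r(\varepsilon)$ is finite by the Weierstrass theorem.

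**Theorem 2.** *Assume A1 and A3. Fix any effect scale $m$ and any $0<\varepsilon\le\max_Km-\min_Km$. The following hold as $p\to\infty$, with constants that do not depend on $p$.*

*(i) With $r=r(\varepsilon)$,*
$$
n^*(p,\varepsilon)\asymp2^{p(1-1/r)}(\log p)^{1/r}.
$$

*(ii) If every level set $\{u\in K:m(u)=\tau\}$ is convex, then $n_k^*(p,\varepsilon)=O(\log p)$. Otherwise $n_k^*(p,\varepsilon)\gtrsim2^{p/2}$ for every sufficiently small $\varepsilon$.*

Convexity of the level sets is a form of collapsibility: pooling strata that share an effect preserves that effect.

Many scales are ratios of polynomials. For these, the degree is explicit and the dependence on $\varepsilon$ can be determined too.

**(A4)** *Rational scale: $m=F/G$ for polynomials $F,G$ with $G>0$ on $K$. For some $\tau$, the polynomial $F-\tau G$ is irreducible over $\mathbb R$, has degree $d=\max(\deg F,\deg G)$, and has a zero $u^*$ in the interior of $K$ at which its gradient is nonzero.*

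Let $D$ be the degree of
$$
H(z)=F(z^+)G(z^-)-F(z^-)G(z^+).
$$

**Theorem 3.** *Assume A1, A3 and A4, and put $\Lambda=\varepsilon^{-2}\log p$. There are $p_0$ and $\varepsilon_0>0$ such that, for all $p\ge p_0$ and $0<\varepsilon\le\varepsilon_0$,*
$$
n^*(p,\varepsilon)\asymp\Lambda+2^{p(1-1/D)}\Lambda^{1/D},
\qquad
n_k^*(p,\varepsilon)\asymp\Lambda+2^{p(1-1/d)}\Lambda^{1/d}.
$$
*The constants depend only on $m$, $K$ and $k$.*

The degrees have a direct interpretation. In the least favorable trials, a stratum carries information only if it contains at least $D$ patients, or $d$ patients in the sparse problem.

### 3.3 Smooth Regressions and Correlated Biomarkers

The preceding lower bounds use irregular outcome regressions. When $p$ is much larger than $n$, a smooth dependence on one unknown linear score is enough.

**(A5)** *Gaussian biomarkers: $B\sim N(0,\Sigma)$ for an arbitrary known nonsingular $\Sigma$.*

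Write $\delta_s=\tfrac12(\kappa n/s)^{1/2}$. Each statement involving $\delta_s$ assumes $n\le s/(2\kappa)$.

**Theorem 4.** *Assume A1 and A5.*

*(i) Let $Y$ be binary and $m(u)=g(u_1)-g(u_0)$, where $g$ is the logit, probit or complementary log-log link. Suppose the true regression depends on $B$ only through a vector $X$ of $k$ linear scores, and that $0<m(Q(b))<\tau$ for all $b$. There are functions $\mu$ and $\sigma$, as smooth as $Q$, such that the distribution of the data is within total variation distance $\delta_{p-k}$ of a mixture over $\theta\in\mathbb R^p$ of the trials*
$$
g(\mathbb P[Y=1\mid A,B])=\mu(X)+\sigma(X)(\theta^\top B)^2+\tau A. \tag{1}
$$
*A procedure with FDR at most $\alpha$ in the trials (1) makes a discovery in the true trial with probability at most $\alpha+\delta_{p-k}$.*

*(ii) Let $m$ be any smooth effect scale that has nonvanishing gradient and is not absolute. Every $u^*\in\mathcal U$ has a neighborhood $U$ and a smooth map $\tilde Q:U\times\mathbb R\to\mathcal U$, neither depending on $n$, $p$ or $\Sigma$, with the following property. If the true regression is a $U$-valued function $Q(B_1)$, the distribution of the data is within total variation distance $\delta_{p-2}$ of a mixture of trials with regressions $\tilde Q(Q(B_1),\theta^\top B_{-1})$. In none of these is $B_1$ predictive. A procedure with FDR at most $\alpha$ in these trials and in the true one makes a discovery with probability at most $2\alpha+\delta_{p-2}$.*

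No biomarker is predictive in (1). Part (i) therefore applies however strong the true interaction is, provided the effect is bounded and keeps its sign.

Absolute scales escape this obstruction. For a nonpredictive biomarker, $(2A-1)h(Y)(B_j-\mathbb E[B_j\mid B_{-j}])$ is sub-Gaussian with mean zero under every outcome regression.

## 4 Application to Common Effect Scales

For binary outcomes, the region $\mathcal C$ of Theorem 1 has a simple form.

**Corollary 1.** *Let $m(u)=g(u_1)-g(u_0)$ for a continuous increasing bijection $g:(0,1)\to\mathbb R$. Then*
$$
\mathcal C=\big\{z\in(0,1)^4:\ |(z_1^+-z_0^+)-(z_1^--z_0^-)|<1\big\}.
$$
*For the risk ratio, $\mathcal C$ consists of the $z\in(0,1)^4$ satisfying*
$$
z_1^++z_0^--1<\min(z_1^-,z_0^+),\qquad z_1^-+z_0^+-1<\min(z_1^+,z_0^-).
$$

On the odds ratio, probit and cumulative hazard ratio scales, a lone biomarker thus requires an exponentially large trial unless it changes the risk difference by at least 100 percentage points. For the risk ratio, a strict violation of either inequality is the condition of VanderWeele and Robins (2008) for a sufficient cause interaction, applied to nonresponse.

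For example, let the control response rate be 20% in both biomarker groups, and let the treated rates be 25% and 90%. The risk ratios are 1.25 and 4.5, and the odds ratios are 1.33 and 36. This table lies in $\mathcal C$ on both scales. With 100 uniform biomarkers and $10^{13}$ patients, a procedure that controls the FDR at 5% for all $Q$ reports anything with probability at most 0.1001.

**Corollary 2.** *Under A1 and A3, the sample sizes for large $p$ and small $\varepsilon$ have the following orders.*

| Scale | $D$ | $d$ | $n^*$ | $n_k^*$ |
|---|---|---|---|---|
| Risk difference | 1 | 1 | $\Lambda$ | $\Lambda$ |
| Risk ratio | 2 | 1 | $\Lambda+2^{p/2}\Lambda^{1/2}$ | $\Lambda$ |
| Odds ratio | 3 | 2 | $\Lambda+2^{2p/3}\Lambda^{1/3}$ | $\Lambda+2^{p/2}\Lambda^{1/2}$ |
| Win ratio, at least three ordered categories | 4 | 2 | $\Lambda+2^{3p/4}\Lambda^{1/4}$ | $\Lambda+2^{p/2}\Lambda^{1/2}$ |

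*For a binary outcome on the probit or complementary log-log scale, and any integer $r\ge1$, both sample sizes are $\gtrsim2^{p(1-1/r)}$ once $\varepsilon$ is sufficiently small.*

Theorem 4 is informative at realistic sizes. The discovery sample of Boileau et al. (2022) had 148 patients, with 22,997 genes available before filtering. Consider a Gaussian trial of these dimensions in which one gene affects the outcome and the log odds ratio is positive and bounded. A procedure with FDR at most 5% in the models (1) then has power below 11%.

## 5 Discussion

Boileau et al. (2022) showed that predictive biomarkers can be sought without first learning the outcome regression. Our results show that, for unrestricted regressions, this property characterizes the absolute scale. It extends to differences in survival probability and restricted mean survival time. No choice of importance parameter or learning algorithm extends it to ratios. Discovery on the risk ratio scale can be justified by sparsity of the modifiers, while discovery on the odds ratio scale also needs assumptions about prognostic effects.

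The results concern modification of the effect conditional on all biomarkers. Marginal odds ratios in subgroups remain easy to estimate, but a difference between them does not establish such modification.

Knowledge of the biomarker distribution strengthens our lower bounds and limits our upper bounds. The exact rates are proved for independent binary biomarkers and fixed $k$, and Theorem 4 is only a lower bound. Sharp rates for growing $k$, and for particular classes of prognostic functions, remain open.

## Appendix

### S1 Proofs

Throughout, $c$ and $C$ are positive constants that may change from line to line.

**Theorem 1: Discoverable biomarkers.**

*Proof.* (i) Each of the $2\kappa p$ estimates is an unbiased average of independent variables in $[0,2/\eta]$. By Hoeffding's inequality, all have error at most $t$, except with probability $4\kappa p\exp(-nt^2\eta^2/2)=\alpha$. Nonpredictive biomarkers have $\bar z_j\in\mathcal C$. Both claims follow from the triangle inequality.

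(ii) Write $z$ as the mean of a finitely supported distribution on $\mathcal V$. Draw the tables $z_j(x)$ from this distribution, independently over $x$. This defines a random $Q$ under which $j$ is never predictive.

The biomarkers and treatments have the same distribution under this mixture and under $P_z$. Condition on them. If the $n$ values of $B_{-j}$ are distinct, the patients have independent tables with mean $z$, so their outcomes are distributed exactly as under $P_z$. By A2 and the chain rule, each value of $B_{-j}$ has probability at most $(1-\eta)^{p-1}$. A repeated value therefore has probability at most $\delta$, which bounds the total variation distance.

FDR control under the mixture now gives $\mathbb E_{P_z}[I(j\in\hat S)/|\hat S|]\le\alpha+\delta$. FDR control under $P_z$ gives $\mathbb E_{P_z}[|\hat S\setminus\{j\}|/|\hat S|]\le\alpha$. The two expectations sum to $P_z[\hat S\ne\emptyset]$.

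(iii) If $m$ is absolute, then $\mathcal V$ is the intersection of $\mathcal U^2$ with a hyperplane, which proves the first claim.

Conversely, suppose some $(u,u)$ is not interior to $\mathcal C$. The supporting hyperplane theorem gives linear functionals $\ell,\ell'$, not both zero, such that
$$
\ell(z^+-u)+\ell'(z^--u)\le0\qquad\text{for all }z\in\mathcal V.
$$
Since $\mathcal V$ contains $(v,v)$ for all $v$ in the open set $\mathcal U$, we must have $\ell'=-\ell$. Since $\mathcal V$ is invariant under exchanging $z^+$ and $z^-$, the inequality is an equality. Thus $\ell\neq0$ and
$$
m(v)=m(v')\ \Longrightarrow\ \ell(v)=\ell(v'). \tag{S1}
$$

The reverse implication also holds. Suppose $\ell(v)=\ell(v')$ and $m(v)<\tau<m(v')$. The segment from $v$ to $v'$ contains a point with $m=\tau$ and $\ell=\ell(v)$. Choose $w\in\mathcal U$ with $\ell(w)\ne\ell(v)$. The broken line from $v$ through $w$ to $v'$ contains a point with $m=\tau$ and $\ell\ne\ell(v)$. This contradicts (S1).

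Hence $m=\varphi\circ\ell$ with $\varphi$ continuous and injective, and so strictly monotone. Because $m$ is constant on $\{u_0=u_1\}$, so is $\ell$. Its coefficients on $u_0$ and $u_1$ are therefore opposite, and $m$ is absolute. ∎

**Lemmas for Theorems 2 and 3.**

We use Poisson sample sizes. Given $n\ge C\log p$ patients, one can draw a $\mathrm{Poisson}(n/2)$ subsample, except with probability $e^{-cn}\le p^{-3}$. Conversely, a $\mathrm{Poisson}(2n)$ sample contains $n$ patients with probability at least $1/2$. A procedure for $n$ patients can be run on it, reporting nothing if there are too few. This preserves its level and loses at most half its probability of success.

The data then form independent strata. Stratum $x$ has a parameter $\theta_x$ and a $\mathrm{Poisson}(\lambda)$ number of patients, whose *marks* are independent with distribution $\pi_{\theta_x}$.

- For $n^*$, the strata are the values of $B_{-1}$ and the marks are $(B_1,A,Y)$. The parameter is $z\in K^2$, and $\pi_z(s,a,y)=z_a^s(y)/4$.
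- For $n_k^*$, the strata are the values of $B$ and the marks are $(A,Y)$. The parameter is $u\in K$, and $\pi_u(a,y)=u_a(y)/2$.

In both cases, $\pi_\theta$ is affine in $\theta$ and bounded away from zero.

**Lemma S1.** *Let $f$ be a polynomial of degree at most $r$, where $r\ge1$, and let $0<\delta\le1$. The average of $f(\theta_x)$ over any given $N$ strata can be estimated within $\delta$, except with probability $2\exp\{-cN\min(\lambda,\lambda^r)\delta^2\}$.*

*Proof.* Each coordinate of $\theta$ is a constant multiple of a mark probability. Hence $f(\theta)$ is the expectation of a function $\phi$ of $r$ independent marks, with $|\phi|\le M$ for a constant $M$.

By Poisson thinning, extract from each stratum $J=\max(1,\lfloor\lambda\rfloor)$ independent batches with mean size $\min(\lambda,1)$. Let $\gamma$ be the probability that a batch has at least $r$ patients. Then $J\gamma\ge c\min(\lambda,\lambda^r)$.

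For each batch, record $\phi$ of its first $r$ marks, or zero if it has fewer. These variables are independent and bounded by $M$. Their means are $\gamma f(\theta_x)$ and their variances are at most $M^2\gamma$. Divide their sum by $NJ\gamma$. Bernstein's inequality bounds the error probability by $2\exp\{-NJ\gamma\delta^2/(2M^2+4M/3)\}$. ∎

Call two probability distributions $\nu_0,\nu_1$ an *$(r,\delta)$-pair* if the following two conditions hold.

- Their moments of degree less than $r$ agree.
- Each $\nu_s$ puts positive weights $w_i^s$ on finitely many points $\theta_i^s$, not necessarily distinct, with $|\log(w_i^1/w_i^0)|+\|\theta_i^1-\theta_i^0\|\le C_1\delta$ for all $i$.

Any two fixed finitely supported distributions satisfy the second condition with $\delta=1$, as their product coupling shows.

**Lemma S2.** *Let $\nu_0,\nu_1$ be an $(r,\delta)$-pair with $\delta\le1$, and put $L=\delta^{-2}\log p$. If they are supported on $\{\Delta=0\}$ and $\{\Delta\ge\varepsilon\}$ in $K^2$, then for large $p$,*
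$$
n^*(p,\varepsilon)\ge c\,\{L+2^{p(1-1/r)}L^{1/r}\}.
$$
*If they are supported on two level sets of $m$ in $K$ whose values differ by at least $\varepsilon$, the same bound holds for $n_k^*(p,\varepsilon)$. The constant depends only on $r$, $K$ and $C_1$.*

*Proof.* Draw the parameter of one stratum from $\nu_0$ or $\nu_1$, and condition on the stratum having $l$ patients. The probability of a given sequence of marks is a polynomial in $\theta$ of degree at most $l$. The two mixtures therefore agree when $l<r$.

For any $l$, their likelihood ratio lies between $e^{-C(l+1)\delta}$ and $e^{C(l+1)\delta}$. Their Kullback–Leibler divergence is at most their $\chi^2$ divergence, and hence at most
$$
(e^{C(l+1)\delta}-1)^2\le\delta^2e^{2C(l+1)}.
$$
When $\lambda\le1$, the divergence for the stratum is consequently at most
$$
\delta^2\sum_{l\ge r}\frac{\lambda^l}{l!}e^{2C(l+1)}\le C\delta^2\lambda^r. \tag{S2}
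$$

For $n^*$, compare the null mixture, in which all parameters are independent draws from $\nu_0$, with the alternative mixture that uses $\nu_1$. A test with level $p^{-2}$ and power at least $1/4$ forces the divergence of the alternative from the null to be at least $\frac14\log p^2-\log2$.

For $n_k^*$, let the $j$th mixture draw $Q(b)$ from $\nu_1$ if $b_j=1$ and from $\nu_0$ otherwise, independently over $b$. Only biomarker $j$ is predictive. Let the reference mixture use $\nu_0$ throughout. By Fano's inequality, identifying $j$ with probability at least $1/4$ forces the average divergence from the reference to be at least $\frac14\log p-\log2$.

In both problems the divergence must be at least $c\log p$. Apply this first with the fixed parameters $\theta_1^0,\theta_1^1$ in place of $\nu_0,\nu_1$. The divergence is then at most $Cn\delta^2$, so $n\ge cL$.

Now use $\nu_0,\nu_1$, with $N\asymp2^p$ strata and $\lambda=2n/N$. If $\lambda\le1$, then (S2) gives $N\lambda^r\ge cL$, that is, $n\ge cN^{1-1/r}L^{1/r}$. If $\lambda>1$, the same bound follows from $n>N/2$ and $n\ge cL$. ∎

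**Lemma S3.** *Let $\psi$ be smooth with nonvanishing gradient on an open ball, and let $Z=\{\psi=\tau\}$ in that ball. Suppose no nonzero polynomial of degree less than $r$ vanishes on $Z$. For all small $\varepsilon>0$, there is an $(r,\varepsilon)$-pair in the ball, supported on $\{\psi=\tau\}$ and $\{\psi=\tau+\varepsilon\}$, with $C_1$ independent of $\varepsilon$.*

*Proof.* Let $v(\theta)\in\mathbb R^M$ list the monomials of degree less than $r$. By hypothesis, there are $\theta_1,\dots,\theta_M\in Z$ for which the $v(\theta_i)$ form a basis. Choose smooth curves with $\theta_i(0)=\theta_i$ and $\psi(\theta_i(\varepsilon))=\tau+\varepsilon$. For small $\varepsilon$, the linear system
$$
\sum_iw_i(\varepsilon)\,v(\theta_i(\varepsilon))=\frac1M\sum_iv(\theta_i)
$$
has a solution with $w_i(\varepsilon)=1/M+O(\varepsilon)$. These weights are positive. They sum to one because $v$ includes the constant monomial. ∎

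**Lemma S4.** *In the sparse problem, let $S$ be the predictive set. For $|T|\le2k$ and $t\in\{-1,1\}^T$, let $\rho(T,t)$ be numbers that equal the effect $m(Q(b))$ at $b_T=t$ whenever $T\supseteq S$. Then $S$ can be recovered from estimates $\hat\rho$ of these numbers with errors at most $\varepsilon/5$. There are at most $(2p+1)^{2k}$ such numbers.*

*Proof.* Call a set $R$ with $|R|\le k$ admissible if $|\hat\rho(T,t)-\hat\rho(T,t')|\le\varepsilon/2$ whenever $T\supseteq R$ and $t_R=t'_R$. The set $S$ is admissible.

Suppose $R$ omits some $j\in S$, and take $T=R\cup S$. There are $t,t'$ differing only at $j$ whose effects differ by at least $\varepsilon$. Their estimates differ by at least $3\varepsilon/5$, so $R$ is not admissible. Hence $S$ is the unique smallest admissible set. The count follows from $\sum_{i\le2k}\binom pi2^i\le(2p+1)^{2k}$. ∎

**Theorem 2: Sample sizes on an arbitrary scale.**

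*Proof.* (i) Let $f$ be a separating polynomial of degree $r$. Its average over the strata is at most $0$ under the null and at least $1$ under the alternative. Lemma S1 with $\delta=1/3$ gives the upper bound.

For the lower bound, map each of the two compact sets defining $r(\varepsilon)$ to its vectors of monomials of degree less than $r$. The convex hulls of the images are compact. If they were disjoint, strict separation would give a separating polynomial of degree less than $r$. They therefore intersect, and a common point provides an $(r,1)$-pair. Apply Lemma S2.

(ii) Suppose the level sets are convex, and put $\rho(T,t)=m(\mathbb E[Q(B)\mid B_T=t])$. When $T\supseteq S$, all the averaged values lie in one level set, so $\rho$ satisfies the hypothesis of Lemma S4. Estimate the conditional means by Lemma S1 with $r=1$, and project the estimates onto $K$. Uniform continuity of $m$ and a union bound show that $O(\log p)$ patients suffice.

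If some level set $\{m=\tau\}$ is not convex, it supports a two-point distribution $\nu_0$ whose mean $u$ has $m(u)\ne\tau$. Let $\nu_1$ be the point mass at $u$. This is a $(2,1)$-pair, and Lemma S2 applies whenever $\varepsilon\le|m(u)-\tau|$. ∎

**Theorem 3: Rational scales.**

*Proof.* *Upper bounds.* We have $H(z)=G(z^+)G(z^-)\Delta(z)$. The average of $H$ over the strata is thus zero under the null and at least $(\min_KG)^2\varepsilon$ under the alternative. By Lemma S1, it suffices that $2^p\min(\lambda,\lambda^D)\ge C\Lambda$. Since $\lambda\asymp n/2^p$, this is the bound for $n^*$.

For $n_k^*$, use
$$
\rho(T,t)=\frac{\mathbb E[F(Q(B))\mid B_T=t]}{\mathbb E[G(Q(B))\mid B_T=t]}.
$$
This is a weighted average of effects, so it satisfies the hypothesis of Lemma S4. The numerator and denominator are averages of polynomials of degree at most $d$ over at least $2^{p-2k}$ strata. The denominator is bounded away from zero, so it suffices to estimate both within $c\varepsilon$. Lemma S1 and a union bound give the claim.

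*Lower bounds.* Two coprime real polynomials have a common zero set of codimension at least two. Consequently, if an irreducible polynomial vanishes on a smooth hypersurface, it divides every polynomial that vanishes there.

By A4, the set $\{m=\tau\}$ is a smooth hypersurface near $u^*$, and no nonzero polynomial of degree less than $d$ vanishes on it. Lemmas S3 and S2 give the bound for $n_k^*$.

Likewise, $\{\Delta=0\}$ is a smooth hypersurface near $(u^*,u^*)$ on which $H$ vanishes. The same lemmas give the bound for $n^*$ once we show that $H$ is irreducible.

Suppose $H=H_1H_2$. The degree of $H$ in $z^+$ is at most $d$. Setting $z^-=u^*$ gives $G(u^*)(F-\tau G)(z^+)$, which is irreducible of degree $d$. Neither factor can lose degree in $z^+$ under this substitution. One factor, say $H_2$, therefore depends only on $z^-$.

It follows that $H_2$ divides $F(v)G-G(v)F$ for every fixed $v$. Since $F$ and $G$ are linearly independent, $H_2$ divides both, and hence divides $F-\tau G$. If $H_2$ were nonconstant, it would be proportional to $F-\tau G$ and would vanish at $u^*$. This is impossible, because it divides $G$ and $G(u^*)>0$. ∎

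**Theorem 4: Gaussian biomarkers.**

**Lemma S5.** *Suppose $X$ and $W$ are linear functions of $B$, and $W\sim N(0,I_s)$ is independent of $X$. Let $R(x,t)\in\mathcal U$ be even in $t$, and put $Q(x)=\mathbb E[R(x,Z)]$ with $Z\sim N(0,1)$. Let $\omega$ be uniform on the unit sphere of $\mathbb R^s$. The distribution of $n$ observations with regression $Q(X)$ is within total variation distance $\delta_s$ of the mixture with regressions $R(X,\omega^\top W)$.*

*Proof.* The likelihood ratio of one observation is $1+\xi(X,A,Y,\omega^\top W)$, where
$$
\xi(x,a,y,t)=\frac{R_a(x,t)(y)}{Q_a(x)(y)}-1.
$$
Under the regression $Q$, the vector $W$ is independent of $(X,A,Y)$. As a function of $t$, $\xi$ is even and has Gaussian mean zero, so its Hermite expansion contains only even degrees of at least two. Since $R_a(y)^2\le R_a(y)$, we also have $\mathbb E[\xi^2]\le|\mathcal Y|-1=\kappa/2$.

Let $\omega'$ be an independent copy of $\omega$, and put $\varrho=\omega^\top\omega'$. Mehler's formula gives
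$$
0\le\mathbb E[\xi(X,A,Y,\omega^\top W)\,\xi(X,A,Y,\omega'^\top W)\mid\omega,\omega']\le\kappa\varrho^2/2.
$$
The even moments of $\varrho$ are at most those of $N(0,1/s)$. The $\chi^2$ divergence of the mixture therefore satisfies
$$
1+\chi^2\le\mathbb E[e^{n\kappa\varrho^2/2}]\le(1-\kappa n/s)^{-1/2}\le1+\kappa n/s,
$$
where the last step uses $\kappa n/s\le1/2$. The total variation distance is at most $\frac12\sqrt{\chi^2}$. ∎

*Proof of Theorem 4.* (i) Let $\Gamma=g^{-1}$. For each of the three links, $\Gamma$ is a distribution function with bounded derivatives of all orders and a strictly log-concave density. Fix $u$ with $0<m(u)<\tau$, and define
$$
J_a(\mu,\sigma)=\mathbb E[\Gamma(\mu+\sigma Z^2+a\tau)].
$$
For each $\sigma\ge0$, there is a unique $\mu(\sigma)$ with $J_0=u_0$. We follow $J_1$ along this curve.

At $\sigma=0$, we have $J_1=\Gamma(g(u_0)+\tau)>u_1$. For $\sigma>0$, the difference $J_1-J_0$ is the probability that $Z^2$ falls in an independent random interval of length $\tau/\sigma$. This tends to zero as $\sigma\to\infty$, uniformly in $\mu$. Hence $J_1\to u_0<u_1$.

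Let $\mathbb E_a$ denote expectation after tilting the distribution of $Z$ by $\Gamma'(\mu+\sigma Z^2+a\tau)$. Differentiation gives
$$
\frac{d}{d\sigma}J_1(\mu(\sigma),\sigma)=\mathbb E[\Gamma'(\mu+\sigma Z^2+\tau)]\,\big(\mathbb E_1[Z^2]-\mathbb E_0[Z^2]\big).
$$
This is negative for $\sigma>0$, because $\Gamma'(t+\tau)/\Gamma'(t)$ is strictly decreasing. The equations $(J_0,J_1)=u$ thus have a unique solution with $\sigma>0$. By the implicit function theorem, it depends smoothly on $u$.

Taking $u=Q(x)$ defines $\mu(x)$ and $\sigma(x)$. There is a standard normal linear function $W$ of $B$, of dimension $p-k$, that is independent of $X$. Apply Lemma S5 with $R_a(x,t)=\Gamma(\mu(x)+\sigma(x)t^2+a\tau)$. No biomarker is predictive in (1), so the FDR there equals $\mathbb P[\hat S\ne\emptyset]$. The last claim follows.

(ii) If all gradients of $m$ were parallel, $m$ would be a strictly monotone function of a linear functional. It would then be absolute, as in the proof of Theorem 1. Choose $v_1,v_2\in\mathcal U$ with nonparallel gradients, and put
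$$
w(t)=u^*+\psi_1(t)(v_1-u^*)+\psi_2(t)(v_2-u^*).
$$
Here the $\psi_i$ are smooth even functions with disjoint compact supports, maximum one and $\mathbb E[\psi_i(Z)]=0$. By making their positive parts narrow, we can make their negative parts as shallow as we wish. Then $w$ has compact range in $\mathcal U$, passes through $v_1$ and $v_2$, and satisfies $\mathbb E[w(Z)]=u^*$.

Let $\Pi(v)$ be the orthogonal projection onto $\nabla m(v)^\perp$. For small $\beta\in\mathbb R^\kappa$, let $T_\beta$ be the time-one flow of the vector field $v\mapsto\Pi(v)\beta$. It is defined on the range of $w$ and preserves $m$.

The map $\beta\mapsto\mathbb E[T_\beta(w(Z))]$ sends $0$ to $u^*$ and has derivative $\mathbb E[\Pi(w(Z))]$ there. This matrix is positive definite, since a vector in its kernel would be parallel to both $\nabla m(v_1)$ and $\nabla m(v_2)$. The map therefore has a smooth inverse $\beta(u)$ on a neighborhood $U$ of $u^*$.

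Set $\tilde Q(u,t)=T_{\beta(u)}(w(t))$. This function is even in $t$ and satisfies
$$
\mathbb E[\tilde Q(u,Z)]=u,\qquad m(\tilde Q(u,t))=m(w(t)).
$$
The linear forms in $B_{-1}$ that are uncorrelated with $B_1$ span a space of dimension at least $p-2$. Choose $W$ from that space and apply Lemma S5 with $X=B_1$. In each trial of the mixture the effect is $m(w(\omega^\top W))$, which does not involve $B_1$. The FDR bound follows as in Theorem 1(ii). ∎

**Corollary 1: Regions for binary outcomes.**

*Proof.* In each case the stated set is convex and is the interior of the polytope defined by the corresponding weak inequalities in $[0,1]^4$. A convex set has the same interior as its closure. It therefore suffices to show that the stated set contains $\mathcal V$, and that the polytope lies in the closure of $\mathcal C$.

*Link scales.* On $\mathcal V$, the two risk differences have the same sign, so they differ by less than one. A vertex of the polytope has at least three coordinates in $\{0,1\}$, and the remaining active constraint makes the fourth an integer too. The vertices are thus the fourteen corners of the cube that do not pair $(0,1)$ with $(1,0)$.

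The curves $\{m=\tau\}$ accumulate at $(0,0)$, $(0,1)$ and $(1,1)$ as $\tau\to\infty$. They accumulate at $(0,0)$, $(1,0)$ and $(1,1)$ as $\tau\to-\infty$. All fourteen corners therefore lie in the closure of $\mathcal V$.

*Risk ratio.* Put $(x_1,x_2)=(z_1^+,z_0^-)$ and $(y_1,y_2)=(z_1^-,z_0^+)$. On $\mathcal V$,
$$
x_1+x_2-1<x_1x_2=y_1y_2<\min(y_1,y_2),
$$
and the same holds with $x$ and $y$ exchanged.

At a point of the polytope, the interval $[\max(0,x_1+x_2-1),\min(x_1,x_2)]$ meets its counterpart for $y$. These intervals are the possible means of a product of two Bernoulli variables with the given means. We can therefore construct Bernoulli variables $X_1,X_2,Y_1,Y_2$ with means $x_1,x_2,y_1,y_2$, coupled so that $X_1X_2=Y_1Y_2$. Every corner satisfying this equation lies in the closure of $\mathcal V$, as is seen by letting the common product tend to zero or one. The point is a mixture of such corners. ∎

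**Corollary 2: Degrees of common scales.**

*Proof.* A nonconstant rational scale has nonzero gradient on a dense open subset of $K$. To verify A4, it suffices to check irreducibility and degree for all but finitely many of its values $\tau$.

For the risk difference, $(F,G)=(u_1-u_0,1)$. For the risk ratio, $(F,G)=(u_1,u_0)$. In both cases $F-\tau G$ is linear, and $H$ has degree one and two, respectively.

For the win ratio,
$$
F=\sum_{y>y'}u_1(y)u_0(y'),\qquad G=\sum_{y<y'}u_1(y)u_0(y').
$$
The odds ratio is the case of two categories. The polynomial $F-\tau G$ is a bilinear form in the two probability vectors. A nontrivial factorization would give its matrix rank one, but the leading $2\times2$ minor is $\tau>0$. It is therefore irreducible.

With two categories, $F-\tau G=u_1-\tau u_0+(\tau-1)u_0u_1$ has degree two for $\tau\neq1$. Moreover,
$$
H=(z_1^+-z_0^+)G(z^-)-(z_1^--z_0^-)G(z^+)
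$$
has degree three.

With at least three categories, the quadratic parts of $F$ and $G$ are their restrictions to vectors summing to zero. At $(u_0,u_1)=(e_3-e_2,\,e_2-e_1)$ they equal $(0,1)$, and after exchanging the arguments they equal $(1,0)$. They are linearly independent, so $d=2$ and $D=4$.

For the two remaining scales, we exhibit a level curve through the interior of $K$ on which no nonzero polynomial vanishes. By analyticity, none then vanishes on any arc of it.

- For the complementary log-log scale, take $1-u_1=(1-u_0)^\gamma$ with $\gamma$ irrational. The functions $(1-u_0)^{i+\gamma j}$ are linearly independent.
- For the probit scale, take $(\Phi(x),\Phi(x+\tau))$ with $\tau\ne0$. As $x\to-\infty$, we have $\log\{\Phi(x)^i\Phi(x+\tau)^j\}=-(i+j)x^2/2-j\tau x+O(\log|x|)$. Distinct monomials have distinct orders of decay and are linearly independent.

The product of such an arc with itself lies in $\mathcal V$, and no nonzero polynomial vanishes on that product. Lemmas S3 and S2 therefore apply to both problems for every $r$. ∎
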